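# Minimax Rates of Similarity Learning for Pointwise ROC Optimization with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise ROC optimization asks for the similarity function with the largest true positive rate at a prescribed false positive rate. Under a noise condition with exponent $a\in[0,1]$, Vogel, Bellet and Clémençon (2018) obtained the rate $n^{-(2+a)/4}$ for a fixed number of classes. We determine the minimax rate jointly in the sample size $n$, the VC dimension $V$ and the number $K$ of balanced classes. It is
$$\min\Big\{\Big(\frac{KV}{n}\Big)^{\frac{1+a}{2}},\Big(\frac Vn\Big)^{\frac{1+a}{2+a}}\Big\}+\Big(\frac{KV}{n^2}\Big)^{\frac{1+a}{2+a}},$$
truncated at $1$. Our bounds match up to constants for $a<1$ and up to logarithms for $a=1$. The upper bound also covers unbalanced classes and requires a weaker noise condition than theirs. We prove that constrained empirical risk maximization misses this rate by a power of $n$ whenever $a>0$. The rate is attained by a new rule that penalizes the distance to an empirical ROC convex hull and needs no knowledge of the distribution.

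## 1 Introduction

A verification system decides whether two observations share a label by comparing a similarity score with a threshold. Its false positive rate $\alpha$ is usually imposed in advance, and its quality is the true positive rate reached at that level. Vogel, Bellet and Clémençon (2018), henceforth VBC, formalized this learning problem and analyzed its natural empirical version. Their fast rate theorem (Theorem 2 therein) bounds the loss in true positive rate by $O(n^{-(2+a)/4})$, while the level is exceeded by $O(\sqrt{V/n})$.

That theorem leaves two questions open. The first is whether the exponent, which never exceeds $3/4$, is optimal. The second concerns the number of classes. In biometrics a class is an identity, so $K$ is very large, yet with balanced classes the tolerance used by VBC exceeds $1$ unless $n\gtrsim K^4$. We answer both questions.

**Faster rates from a new learning rule.** Under the hypotheses of VBC, our rule attains $(V/n)^{(1+a)/2}$, up to logarithms when $a=1$. This doubles the gain in the exponent over $1/2$. For $a>0$, the leading term of the excess false positive rate also no longer depends on $V$.

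**Any number of classes.** We need no lower bound on the probability of a positive pair. The rate passes through three regimes as $K$ grows, and it tends to zero as soon as $n\gg V+\sqrt{KV}$.

**Lower bounds.** All three regimes are optimal. Moreover, the rule of VBC cannot guarantee a rate better than $n^{-(1+2a)/(2+2a)}$, even with two classes and two candidate functions. A sharper analysis of their rule would therefore not suffice.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the upper bounds and Section 4 the lower bounds. All proofs are in the supplementary material.

## 2 Background and Preliminaries

We identify sets with their indicators and write $[m]=\{1,\dots,m\}$. Suprema are assumed measurable, as is the case for countable classes.

### 2.1 Probabilistic Framework

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times[K]$. Let $(X',Y')$ be an independent copy of $(X,Y)$, let $\mu$ be the law of $X$, and set
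$$p_k=\mathbb P\{Y=k\},\qquad p=\sum_kp_k^2,\qquad q=1-p>0,\qquad \bar p=\max_kp_k\ge p .$$
The pairwise posterior is $\eta(x,x')=\mathbb P\{Y=Y'\mid X=x,X'=x'\}$. For a bounded symmetric function $f$ on $\mathcal X^2$, define
$$R^+(f)=\mathbb E[f(X,X')\mid Y=Y'],\qquad U_n^+(f)=\binom n2^{-1}\sum_{i<j}f(X_i,X_j)\,\mathbb I\{Y_i=Y_j\}.$$
Define $R^-$ and $U_n^-$ likewise with distinct labels. Then $\mathbb EU_n^+=pR^+$ and $\mathbb EU_n^-=qR^-$.

The learner selects from a class $\mathcal S_0$ of symmetric functions $\mathcal X^2\to[0,1]$. We assume it is VC-major: the sets $\{S>t\}$, for $S\in\mathcal S_0$ and $t\in[0,1)$, have VC dimension at most $V$, where $V\ge1$.

**The optimal rule.** Fix $\alpha\in(0,1)$. We assume there is $Q\in(0,1)$ such that
$$S^*=\mathbb I\{\eta\ge Q\}\quad\text{satisfies}\quad R^-(S^*)=\alpha. \tag{1}$$
VBC ensure (1) by assuming, for simplicity, that the cdf of $\eta$ on negative pairs is invertible. The *deficit* and the *excess level* of $S$ are
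$$D(S)=R^+(S^*)-R^+(S),\qquad E(S)=R^-(S)-\alpha .$$
Let $\lambda^*=Qq/((1-Q)p)$, the slope of the optimal ROC curve at $\alpha$. Direct computation gives
$$R^+(f)-\lambda^*R^-(f)=\frac{\mathbb E[f\,(\eta-Q)]}{p(1-Q)}. \tag{2}$$
Taking $f=S^*$ shows that $\lambda^*\le1/\alpha$. Taking $f=S^*-S$ gives
$$D(S)+\lambda^*E(S)=L(|S-S^*|),\qquad\text{where}\quad L(w)=\frac{\mathbb E[w\,|\eta-Q|]}{p(1-Q)}. \tag{3}$$
In particular, $R^+(S^*)$ is the value of the optimal ROC curve at $\alpha$.

### 2.2 Connections to Existing Results

With $\widehat R_n^\pm(S)=U_n^\pm(S)/U_n^\pm(1)$, VBC study the program
$$\max_{S\in\mathcal S_0}\widehat R_n^+(S)\quad\text{subject to}\quad\widehat R_n^-(S)\le\alpha+\Phi. \tag{4}$$
They assume $\kappa\le p\le1-\kappa$ and take $\Phi$ of order $\kappa^{-1}\sqrt{V/n}+\kappa^{-2}\sqrt{\log(6/\delta)/n}$. Their Theorem 1 gives the universal rate $\Phi$. Their Theorem 2 assumes in addition that $S^*\in\mathcal S_0$ and
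$$\mathbb E_{X'}|\eta(X,X')-Q|^{-a}\le c\quad\text{almost surely}. \tag{NA}$$
It states that $D\le C'n^{-(2+a)/4}$ and $E\le2\Phi$ with probability $1-\delta$, where $C'$ depends on $\delta,\kappa,Q,a,c,V$. The argument extends that of Clémençon and Vayatis (2010). We know of no later improvement of this theorem, nor of a lower bound for it.

For Neyman–Pearson classification of single observations, Scott and Nowak (2005) give VC bounds, Tong (2013) gives plug-in rates under a margin condition, and Kalan and Kpotufe (2024) characterize the distribution-free rates. Fast rates for unconstrained pairwise problems go back to Clémençon, Lugosi and Vayatis (2008), who exploited the small variance of Hoeffding projections. Thérézien et al. (2026) give a recent example. Hieu and Ledent (2026) study generalization with very many classes for contrastive losses.

Several of our tools are borrowed. ROC convex hulls were developed for classifier selection by Provost and Fawcett (2001). Symmetrization with an offset follows Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2018). Splitting the space by dyadic noise level appears in Audibert and Tsybakov (2007), and Hanneke, Wang and Xu (2026) use such a splitting to remove the logarithm from the Tsybakov rate in classification. Our minimax lower bound combines Assouad's method with paired random signs in the style of Paninski (2008).

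## 3 Statistical Guarantees for Generalization

All our rates are expressed through
$$r_n(a)=1\wedge\max\left\{\min\Big\{\Big(\frac V{np}\Big)^{\frac{1+a}2},\Big(\frac{V\bar p}{np}\Big)^{\frac{1+a}{2+a}}\Big\},\ \Big(\frac V{n^2p}\Big)^{\frac{1+a}{2+a}}\right\}. \tag{5}$$
For balanced classes, $p=\bar p=1/K$. When $V\le n$, (5) then reads as follows.

| Number of classes | $r_n(a)$ |
|---|---|
| $K\le(n/V)^{a/(2+a)}$ | $(KV/n)^{(1+a)/2}$ |
| $(n/V)^{a/(2+a)}\le K\le n$ | $(V/n)^{(1+a)/(2+a)}$ |
| $n\le K\le n^2/V$ | $(KV/n^2)^{(1+a)/(2+a)}$ |

We start with a deviation inequality. It says that a $U$-process supported on a set whose sections have mass at most $b$ behaves like an empirical process with $\min(n/b,n^2)$ observations. Related local inequalities are due to Giné and Mason (2007) and Chen and Kato (2020). The form below provides the dependence on $V$ that the third regime requires.

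**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $\Pi$. Let $F$ be a symmetric set of pairs with $\Pi^2(F)\le m$ and $\Pi\{z':(z,z')\in F\}\le b$ for almost every $z$. Let $\mathcal K$ be a class of symmetric subsets of $F$ with VC dimension at most $V$, and let $U_n(k)$ be the $U$-statistic with kernel $k$. For all $B\ge b/n+1/n^2$, $\epsilon\in(0,1]$ and $s\ge1$,*
$$\Big\|\sup_{k\in\mathcal K}\big(|U_n(k)-\Pi^2k|-\epsilon\,\Pi^2k\big)_+\Big\|_{L^s}\le Cs^2\,\frac{VB}\epsilon\,\log^2\Big(e+\frac{m\epsilon^2}{VB}\Big),$$
*where $C$ is universal.*

Fix $\delta\in(0,1)$. We call $S\in\mathcal S_0$ *feasible* if
$$U_n^-(S-\alpha)\le\phi_n:=\sqrt{\log(4/\delta)/(n-1)} .$$
A *maximizer* of an objective is any feasible $S$ whose value is within $n^{-2}$ of the supremum over feasible functions. Lemma 1 already removes the condition $p\ge\kappa$ from the universal rate.

**Theorem 1.** *Suppose some $S\in\mathcal S_0$ has $R^-(S)\le\alpha$. With probability at least $1-\delta$, a feasible function exists and every maximizer $\bar S_n$ of $U_n^+$ satisfies*
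$$R^+(\bar S_n)\ge\sup_{S\in\mathcal S_0:\,R^-(S)\le\alpha}R^+(S)-C\log^2(4/\delta)\,r_n(0),\qquad E(\bar S_n)\le\frac Cq\sqrt{\frac{V+\log(4/\delta)}n},$$
*where $C$ is universal.*

With many classes, $\mathbb E\eta=p$ and $Q$ are both small, so the constant in (NA) is necessarily large when $a>0$. We therefore measure the margin on a relative scale:
$$\Delta=\frac{|\eta-Q|}{\eta(1-Q)+Q(1-\eta)}\in[0,1].$$

**Relative Noise Assumption (RNA).** *There are $a\in[0,1]$ and $c\ge1$ such that, for $\mu$-almost every $x$ and all $t>0$,*
$$\mu\{x':\Delta(x,x')\le t\}\le ct^a .$$

Since $\Delta\ge|\eta-Q|$, Markov's inequality shows that (NA) implies RNA with the same $a$ and $c$.

Program (4) may spend its tolerance on a function whose false positive rate is visibly worse than that of $S^*$, in exchange for a gain in $\widehat R_n^+$ that is pure noise. To prevent this, let
$$\mathcal S_1=\{S\vee S',\ S\wedge S':S,S'\in\mathcal S_0\}\supset\mathcal S_0,$$
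$$\Gamma_n(S)=\inf_{\lambda\ge0}\ \sup_{S'\in\mathcal S_1}\big\{U_n^+(S'-S)-\lambda U_n^-(S'-S)\big\}.$$
Geometrically, $\Gamma_n(S)$ is the vertical distance from $(U_n^-(S),U_n^+(S))$ to the unnormalized empirical ROC convex hull of $\mathcal S_1$. Our rule is
$$\max_{S\in\mathcal S_0}\ U_n^+(S)-\Gamma_n(S)\quad\text{subject to}\quad U_n^-(S-\alpha)\le\phi_n. \tag{6}$$
It returns a member of $\mathcal S_0$, and its only parameters are $\alpha$ and $\delta$. The following is our main result.

**Theorem 2.** *Suppose that $S^*\in\mathcal S_0$, that RNA holds, and that $p\le1-\kappa$ for some $\kappa>0$. Set*
$$\ell_n=\min\{(1-a)^{-3},\log^3(en)\},\qquad \bar r_n=\ell_n\log^2(4/\delta)\,r_n(a).$$
*With probability at least $1-\delta$, $S^*$ is feasible and every maximizer $\hat S_n$ in (6) satisfies*
$$D(\hat S_n)\le C\bar r_n,\qquad E(\hat S_n)\le C\sqrt{\frac{\log(4/\delta)}n}+C\min\Big\{\sqrt{\frac Vn},\frac{\bar r_n}{\lambda^*}\Big\},$$
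*where $C$ depends only on $\alpha,\kappa,c$.*

**Remark 1 (On the comparison with VBC).** The hypotheses of their Theorem 2 imply ours. Their condition $p\ge\kappa$ gives $r_n(a)\le(V/(\kappa n))^{(1+a)/2}$. The exponent thus improves from $(2+a)/4$ to $(1+a)/2$, and the bound on the excess level is of the same or smaller order. At $a=1$, the rate improves from $n^{-3/4}$ to $n^{-1}\log^3n$.

**Remark 2 (On the three regimes).** Consider the positive pairs with margin $\Delta\le t$. An observation forms such a pair with a random partner with probability at most $\min(ct^a,\bar p)$. The two terms of this minimum produce the first two regimes. In the third regime, the limiting resource is the total number of positive pairs, which is of order $n^2p$.

## 4 Lower Bounds

We first show that $r_n(a)$ cannot be improved in any of the three regimes.

**Theorem 3.** *Let $\alpha\in(0,1/4]$, $a\in[0,1]$, $n\ge2$, $V\ge1$, and let $K$ be even. There are a finite set $\mathcal X$, a class $\mathcal S_0$ of $2^V$ binary functions, and a finite family of distributions with the following properties. Each distribution has $p_k=1/K$ for all $k$ and satisfies (1), $S^*\in\mathcal S_0$, and RNA with $c=2^{16}$. For every learning rule $\tilde S$ returning a symmetric $[0,1]$-valued function, some distribution in the family satisfies*
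$$\mathbb P\big\{\max(D(\tilde S),E(\tilde S))\ge c_1\alpha^2r_n(a)\big\}\ge1/4,$$
*where $c_1>0$ is universal. If $\tilde S$ always belongs to $\mathcal S_0$, the same holds with $D(\tilde S)$ in place of the maximum.*

For rules that select from $\mathcal S_0$, as (4) and (6) do, no tolerance on the level can therefore reduce the worst-case deficit below the order $r_n(a)$. For other rules both errors must be counted, since replacing $S$ by $(1-t)S+t$ trades one for the other.

The next result shows that the change of learning rule is necessary.

**Theorem 4.** *Let $\alpha\in(0,1/4]$ and $a\in(0,1]$. For all large $n$, there are a distribution with two balanced classes, satisfying (1) and RNA with $c=2^{16}$, and a class $\mathcal S_0\ni S^*$ of two functions, such that the following holds. For any $\Phi\ge3/\sqrt n$, with probability at least $1/3$, program (4) has a unique solution, whose deficit is at least*
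$$\frac{\alpha^2}{128}\,n^{-\frac{1+2a}{2+2a}}.$$

The tolerance chosen by VBC exceeds $3/\sqrt n$, and $\frac{1+2a}{2+2a}<\frac{1+a}2$ for every $a>0$.

**Remark 3 (On the hard distributions).** For $a<1$, the distributions in Theorems 3 and 4 also satisfy (NA), with constant $CK^a/(1-a)$. For fixed $K$, the lower bounds therefore do not come from weakening (NA) to RNA. These distributions have finite support, so they satisfy (1) but not the simplifying invertibility assumption of VBC.

## 5 Conclusion

Penalizing the distance to an empirical ROC convex hull gives the minimax rate for pointwise ROC optimization, from two classes up to about $n^2/V$ classes. Some questions remain open. Our bounds differ by a factor $\log^3n$ at $a=1$. The lower bound treats an even number of balanced classes and $\alpha\le1/4$, and we do not claim that (5) is sharp for every unbalanced label distribution. We have not optimized the dependence on $\alpha$ and $\delta$, nor studied the cost of solving (6).

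# Supplementary Material

## A Technical Proofs

### A.1 Standard tools

The constant $C$ may change from line to line.

**(T1)** A $U$-statistic of degree two whose kernel has range of length $1$ deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-2\lfloor n/2\rfloor t^2}$. For a two-sample statistic of degree $(1,1)$, the bound is $e^{-2\min(n_1,n_2)t^2}$ (Hoeffding, 1963, Section 5). Hence, for each fixed $S$, with probability at least $1-\delta/2$,
$$|U_n^-(S-\alpha)-qE(S)|\le\phi_n. \tag{7}$$

**(T2)** Over a $[0,1]$-valued VC-major class of dimension $V$, we have $\sup_S|U_n^-(S)-qR^-(S)|\le C\sqrt{(V+\log(1/\delta))/n}$ with probability at least $1-\delta$ (Clémençon et al., 2008, Corollary 3; VBC, Lemma 1). Apply this to $\mathcal S_0\cup\{1\}$. With probability at least $1-\delta/4$, every feasible $S$ then satisfies
$$E(S)\le Cq^{-1}\sqrt{(V+\log(4/\delta))/n}. \tag{8}$$

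**(T3)** Let $\mathcal K$ have VC dimension at most $V$, and let $\nu$ be a measure of mass at most $\Lambda$. Let $(\xi_k)$ be a process on $\mathcal K\cup\{\emptyset\}$ with $\xi_\emptyset=0$ and sub-Gaussian increments for the metric $\nu(k\triangle k')^{1/2}$. For $\varsigma,t>0$, with probability at least $1-2e^{-t}$,
$$\sup_{\nu(k)\le\varsigma^2}|\xi_k|\le C\varsigma\sqrt{V\log(e+\Lambda/\varsigma^2)+t}. \tag{9}$$
This is Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), combined with the bound $(e+\Lambda/\rho^2)^{CV}$ on the covering number at radius $\rho$ (Haussler, 1995).

### A.2 Proof of Lemma 1

Adjoin $\emptyset$ to $\mathcal K$, so that all suprema are nonnegative. Put $l=\lfloor n/2\rfloor\ge n/3$ and $\theta=\epsilon/3$.

**Step 1: decoupling.** Let $\Pi_l$ and $\Pi_l'$ be the empirical measures of two disjoint blocks $Z_1,\dots,Z_l$ and $Z_1',\dots,Z_l'$ of the sample. The statistic $U_n(k)$ is the average of $(\Pi_l\otimes\Pi_l')k$ over all permutations of the sample. By convexity, it suffices to treat $(\Pi_l\otimes\Pi'_l)k$. Define
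$$\Xi=\sup_k\big\{|((\Pi_l-\Pi)\otimes\Pi_l')k|-\theta(\Pi\otimes\Pi_l')k\big\},\qquad \Xi'=\sup_k\big\{|(\Pi\otimes(\Pi_l'-\Pi))k|-\theta\,\Pi^2k\big\}.$$
Since $(\Pi\otimes\Pi'_l)k\le(1+\theta)\Pi^2k+\Xi'$, the triangle inequality gives
$$|(\Pi_l\otimes\Pi_l')k-\Pi^2k|\le\epsilon\,\Pi^2k+\Xi+2\Xi' .$$
By Jensen's inequality and the symmetry of the kernels, $\mathbb E[\Xi\mid Z_1,\dots,Z_l]$ dominates a variable distributed as $\Xi'$. Hence $\|\Xi'\|_s\le\|\Xi\|_s$.

**Step 2: symmetrization.** Condition on the second block and set $g_k(z)=\sum_{j\le l}k(z,Z_j')$. For $y,y'\ge0$ we have $y+y'\le|y-y'|+2y'$, and therefore
$$|y-y'|-\theta y'\le2\big(|y-y'|-\tfrac\theta4(y+y')\big).$$
Apply this with $y=\Pi_lg_k$ and $y'=\Pi g_k$. By Jensen's inequality, replacing $\Pi$ on the right by the empirical measure of a ghost sample can only increase the $L^s$ norm of the supremum. Swapping each $Z_i$ with its ghost at random leaves the term $y+y'$ unchanged. Separating the two samples gives
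$$\|\Xi\|_s\le\frac4{l^2}\|W\|_s,\qquad W=\sup_k\Big\{\Big|\sum_{i\le l}\varepsilon_ig_k(Z_i)\Big|-\frac\epsilon{12}\sum_{i\le l}g_k(Z_i)\Big\},$$
where the $\varepsilon_i$ are independent random signs.

**Step 3: degrees.** Fix $t\ge1$ and set
$$d_0=n^2B\ge1+nb,\qquad x=\frac{m\epsilon^2}{VB},\qquad u=t+\log(e+x),$$
so that $n^2m=xVd_0/\epsilon^2$. For $i\in[l]$, let $d_i=\sum_{j}F(Z_i,Z_j')$. Call $i$ *heavy* if $d_i>4ud_0$, and *light* otherwise.

Given $Z_i$, the degree $d_i$ is $\mathrm{Bin}(l,\pi_i)$, with $\pi_i\le b$ and $\mathbb E\pi_i\le m$. Let $d'\sim\mathrm{Bin}(l-1,\pi_i)$. Then
$$\mathbb Ee^{(1+d')/d_0}\le\exp\big(1+d_0(e^{1/d_0}-1)\big)\le e^e<16.$$
Size-biasing and the inequality $y\,\mathbb I\{y>4u\}\le e^{y-2u}$ give
$$\mathbb E[d_i^2\,\mathbb I\{d_i>4ud_0\}\mid Z_i]=l\pi_i\,\mathbb E[(1+d')\mathbb I\{1+d'>4ud_0\}]\le16\,l\pi_id_0e^{-2u}.$$
By Markov's inequality, with probability at least $1-2e^{-t}$,
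$$\sum_{i\in[l]}d_i\le e^tn^2m,\qquad\sum_{i\text{ heavy}}d_i^2\le16n^2md_0e^{t-2u}\le\frac{16Vd_0^2}{\epsilon^2}. \tag{10}$$

**Step 4: chaining.** Condition on a sample satisfying (10). By Cauchy–Schwarz,
$$(g_k(Z_i)-g_{k'}(Z_i))^2\le d_i\sum_j|k-k'|(Z_i,Z_j').$$
The signed sum over heavy indices therefore satisfies (T3) for the measure $\sum_{i\text{ heavy}}d_i\sum_jF(Z_i,Z'_j)\delta_{(Z_i,Z_j')}$, with $\Lambda=\varsigma^2=16Vd_0^2/\epsilon^2$. With probability at least $1-2e^{-t}$, this sum is at most $CuVd_0/\epsilon$ in absolute value, for all $k$.

The signed sum over light indices satisfies (T3) with
$$\nu=4ud_0\sum_{i\text{ light}}\sum_jF(Z_i,Z_j')\delta_{(Z_i,Z_j')},\qquad\Lambda=4ue^txVd_0^2/\epsilon^2.$$
For $j\ge0$, let $\varsigma_j^2=4^{j+1}u^3Vd_0^2/\epsilon^2$, so that $\log(e+\Lambda/\varsigma_j^2)\le u$. Apply (9) at radius $\varsigma_j$, with $t+j$ in place of $t$. With probability at least $1-4e^{-t}$, for all $j$,
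$$\sup_{\nu(k)\le\varsigma_j^2}\Big|\sum_{i\text{ light}}\varepsilon_ig_k(Z_i)\Big|\le C2^j\sqrt{1+j}\;\frac{u^2Vd_0}\epsilon .$$
If $j\ge1$ and $\nu(k)>\varsigma_{j-1}^2$, the term subtracted in $W$ is at least
$$\frac{\epsilon\,\nu(k)}{48ud_0}\ge\frac{4^j}{48}\,\frac{u^2Vd_0}\epsilon.$$
The sequence $C2^j\sqrt{1+j}-4^j/48$ is bounded above. Hence, for all $t\ge1$,
$$\mathbb P\big\{W>C(t+\log(e+x))^2Vd_0/\epsilon\big\}\le8e^{-t}.$$
Integrating gives $\|W\|_s\le Cs^2\log^2(e+x)Vd_0/\epsilon$. Since $d_0/l^2\le9B$, the lemma follows. ∎

### A.3 Proof of Theorem 1

Let $h=r_n(0)$. Choose $S_0\in\mathcal S_0$ with $R^-(S_0)\le\alpha$ and $R^+(S_0)$ within $h$ of the supremum. By (7), $S_0$ is feasible with probability at least $1-\delta/2$. The bound on $E$ is (8). The bound on $R^+$ is trivial if $h=1$, so assume $h<1$.

Apply Lemma 1 to $Z=(X,Y)$ and the sets $\{S>t\}\cap\{y=y'\}$, with
$$F=\{y=y'\},\qquad m=p,\qquad b=\bar p,\qquad B=2ph^2/V,\qquad\epsilon=h,\qquad s=\log(4/\delta).$$
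A random variable exceeds $e$ times its $L^s$ norm with probability at most $e^{-s}=\delta/4$. Integrating over $t\in[0,1)$, we obtain, with probability at least $1-\delta/4$,
$$\sup_{S\in\mathcal S_0}|U_n^+(S)/p-R^+(S)|\le Cs^2h.$$
Finally, $U_n^+(\bar S_n)\ge U_n^+(S_0)-n^{-2}$ and $1/(n^2p)\le h$, which gives the claim. ∎

### A.4 Proof of Theorem 2

Constants now depend on $\alpha,\kappa,c$. If $r_n(a)=1$, the theorem follows from (7), (8), $D,E\le1$ and $\lambda^*\le1/\alpha$. Assume $r_n(a)<1$, and write
$$P=R^+,\qquad N=\lambda^*R^-,\qquad\hat P=U_n^+/p,\qquad\hat N=\lambda^*U_n^-/q.$$
For $S\in\mathcal S_1$, let $u_S=(S^*-S)_+$ and $v_S=(S-S^*)_+$. By (2),
$$L(u_S)=(P-N)u_S,\qquad L(v_S)=(N-P)v_S.$$

**Lemma 2.** *There is $r=C\bar r_n\ge r_n(a)$ such that, with probability at least $1-\delta/4$, for all $S\in\mathcal S_1$ and $w\in\{u_S,v_S\}$,*
$$|\hat Pw-Pw|+|\hat Nw-Nw|\le\tfrac15L(w)+r, \tag{11}$$
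$$|\hat Pw-Pw|\le\tfrac15Pw+r. \tag{12}$$

*Proof.* Let $M=P+N$. Its density with respect to $\mu^{\otimes2}$ is $(\eta(1-Q)+Q(1-\eta))/(p(1-Q))$, so $L(w)=M(w\Delta)$.

For $t\le1/2$ and $A=\{\Delta\le t\}$, we have $|P(A)-N(A)|\le M(A)/2$. Hence $M(A)\le4N(A)\le4ct^a/(\alpha\kappa)$. Since also $M(1)\le2/\alpha$, we get
$$M\{\Delta\le t\}\le Ct^a\quad\text{for all }t>0. \tag{13}$$

Let $h=r_n(a)^{1/(1+a)}<1$. We claim that, for all $t\ge h$,
$$\frac{\min(t^a,\bar p)}n+\frac1{n^2}\le\frac{2pt^ah^2}V,\qquad\frac{t^a}n+\frac1{n^2}\le\frac{2t^ah^2}V. \tag{14}$$
At $t=h$, the first inequality follows from (5). It implies the second, because $\min(h^a,\bar p)\ge ph^a$. For $t\ge h$, both left sides grow by a factor of at most $(t/h)^a$, which proves (14). In particular, $h^2\ge1/(2n)$.

Let $t_j=2^jh$ for $0\le j\le\lceil\log_2(1/h)\rceil$, so that $t_j\le2$. Partition $\mathcal X^2$ into $A_0=\{\Delta\le t_0\}$ and $A_j=\{t_{j-1}<\Delta\le t_j\}$ for $j\ge1$. We have
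$$u_S=\int_0^1S^*\,\mathbb I\{S\le t\}\,dt,\qquad v_S=\int_0^1(1-S^*)\,\mathbb I\{S>t\}\,dt. \tag{15}$$
The level sets of $\mathcal S_1$ are pairwise unions or intersections of those of $\mathcal S_0$. By Sauer's lemma, the integrands in (15) form classes of VC dimension at most $CV$. Intersecting with a fixed set does not increase this dimension.

Apply Lemma 1 to these integrands intersected with $F$, taking $\epsilon=t_j/10$ and the following parameters. They are admissible by RNA, (13) and (14).

| $F$ | $m$ | $b$ | $B$ |
|---|---|---|---|
| $A_j\cap\{y=y'\}$ | $Cpt_j^a$ | $\min(ct_j^a,\bar p)$ | $2cpt_j^ah^2/V$ |
| $A_j\cap\{y\ne y'\}$ | $ct_j^a$ | $ct_j^a$ | $2ct_j^ah^2/V$ |

In both cases $m\epsilon^2/(VB)\le C4^j$. Multiply the resulting bounds by $1/p$ and by $\lambda^*/q\le1/(\alpha\kappa)$ respectively, and integrate as in (15). Writing $w_j=w\,\mathbb I_{A_j}$, we obtain, for all $w$,
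$$|(\hat P-P)w_j|\le\frac{t_j}{10}Pw_j+\Xi_j,\qquad|(\hat N-N)w_j|\le\frac{t_j}{10}Nw_j+\Xi_j. \tag{16}$$
Here $\Xi_j\ge0$ does not depend on $w$, and
$$\|\Xi_j\|_s\le Cs^2t_j^{a-1}h^2(1+j)^2=Cs^2r_n(a)\,2^{-j(1-a)}(1+j)^2.$$
Over our range of $j$, we have $\sum_j2^{-j(1-a)}(1+j)^2\le C\ell_n$. Minkowski's and Markov's inequalities with $s=\log(4/\delta)$ give $\sum_j\Xi_j\le C\bar r_n$ with probability at least $1-\delta/4$.

Summing the first part of (16) proves (12). For (11), note that $t_jM(w_j)\le2L(w_j)$ when $j\ge1$, while $t_0M(w_0)\le Ch^{1+a}$ by (13). Summing both parts of (16) completes the proof. ∎

We now work on the event where Lemma 2, (8), and (7) for $S^*$ all hold. It has probability at least $1-\delta$, and on it $S^*$ is feasible.

**The basic inequality.** By (11), for every $S\in\mathcal S_1$,
$$\hat Nu_S\le\hat Pu_S+r,\qquad\hat Pv_S\le\hat Nv_S+r. \tag{17}$$
Rescaling $\lambda$ gives
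$$\Gamma_n(S)/p=\inf_{\rho\ge0}\sup_{S'\in\mathcal S_1}(\hat P-\rho\hat N)(S'-S).$$
Taking $\rho=1$ and using (17) shows that $\Gamma_n(S^*)/p\le2r$.

Write $u=u_{\hat S_n}$ and $v=v_{\hat S_n}$. Let $D=P(u-v)$ and $E=R^-(v-u)$ be the two errors of $\hat S_n$, and let $\mathcal L=L(u)+L(v)=D+\lambda^*E\ge0$. Since $\hat S_n$ is a maximizer and $1/(n^2p)\le r$,
$$\hat P(u-v)+\Gamma_n(\hat S_n)/p\le3r.$$
Choose $\rho\ge0$ that attains the infimum defining $\Gamma_n(\hat S_n)/p$ to within $r$. The functions $S^*$, $\hat S_n\vee S^*$ and $\hat S_n\wedge S^*$ belong to $\mathcal S_1$. Using them as $S'$ gives
$$\hat P(u-v)+(\hat P-\rho\hat N)f\le4r\qquad\text{for each }f\in\{u-v,\ u,\ -v\}. \tag{18}$$

**The deficit.** We distinguish three cases.

*Case $1/2\le\rho\le3/2$.* Take $f=u-v$. We have $(2P-\rho N)(u-v)=(2-\rho)D+\rho\mathcal L$, so (11) and (18) give
$$(2-\rho)D+\rho\mathcal L\le4r+2(\mathcal L/5+2r).$$
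As $\rho>2/5$ and $2-\rho\ge1/2$, it follows that $D\le16r$.

*Case $\rho<1/2$.* Take $f=u$. By (17), $\rho\hat Nu\le(\hat Pu+r)/2$, so $\frac32\hat Pu-\hat Pv\le\frac92r$. By (12), $\frac65Pu-\frac65Pv\le7r$.

*Case $\rho>3/2$.* Take $f=-v$. By (17), $\rho\hat Nv\ge\frac32(\hat Pv-r)$, so $\hat Pu-\frac12\hat Pv\le\frac{11}2r$. By (12), $\frac45Pu-\frac35Pv\le7r$.

In every case $D\le16r$.

**The excess level.** Feasibility of $\hat S_n$ and (7) for $S^*$ give $U_n^-(v-u)\le2\phi_n$. By (11),
$$\lambda^*E=N(v-u)\le\frac{2\lambda^*\phi_n}q+\frac{D+\lambda^*E}5+2r.$$
Hence $E\le\frac52\phi_n/q+\frac{13}2r/\lambda^*$. Together with (8), this proves the theorem. ∎

### A.5 Proof of Theorem 3

**Step 1: construction.** For $h\in(0,1]$, set
$$\tau=2^{-9},\quad\gamma=\frac h{16},\quad\omega=\frac\alpha8,\quad G=\frac K2,\quad J=\lceil h^{-a}\rceil,\quad T=\min(G,J),\quad I=\lceil J/T\rceil.$$
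Then $h^{-a}\le TI\le4h^{-a}$ and $\gamma\le1/(8I)$. Fix a map $g\mapsto j(g)$ from $[G]$ to $[T]$ whose fibers have size at most $2G/T$. For $i\in[I]$, let $\beta_i=2^{-1-i/I}\in[1/4,1/2]$.

The space $\mathcal X$ consists of the following points, where $b,s\in\{\pm1\}$:

- *private points* $(g,i,s)$, with $i\in[I]$, forming a set $H_g$ for each $g\in[G]$;
- *shared points* $(j,i,v,b,s)$, with $j\in[T]$, $i\in[I]$ and $v\in[V]$;
- three further points $e_{+1}$, $e_{-1}$ and $o$.

The probability measure $\nu_g$ spreads mass $\omega$ uniformly on $H_g$, mass $\omega$ uniformly on the shared points, and mass $z$ uniformly on $\{e_{\pm1}\}$. The remaining mass is at $o$. We choose $z\in(0,1-2\omega)$ in Step 3.

For $\sigma\in\{\pm1\}^V$, define
$$\psi_g(g,i,s)=s\beta_i,\qquad\psi_g(j(g),i,v,b,s)=\frac{s\tau(1+\gamma b\sigma_v)}{\beta_i},\qquad\psi_g(e_s)=\frac s{16},$$
and $\psi_g=0$ elsewhere. Then $\int\psi_g\,d\nu_g=0$ and $|\psi_g|\le1/2$. On shared points, $|\psi_g|\le8\tau$.

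The label is uniform on the pairs $(g,\epsilon)\in[G]\times\{\pm1\}$, and we call $g$ its *group*. For $\xi\in\{\pm1\}^G$, the distribution $P_{\sigma,\xi}$ gives $X$ the conditional law $(1+\epsilon\xi_g\psi_g)\nu_g$. The marginal $\mu=G^{-1}\sum_g\nu_g$ does not depend on $(\sigma,\xi)$.

**Step 2: the posterior.** Bayes' formula gives
$$K\eta(x,x')=\begin{cases}1+G^{-1}\sum_g\psi_g(x)\psi_g(x')&\text{if neither point is private},\\ 1+\psi_g(x)\psi_g(x')&\text{if }x\in H_g\text{ and }x'\text{ is not private},\\ G\,(1+\psi_g(x)\psi_g(x'))&\text{if }x,x'\in H_g,\\ 0&\text{if }x\in H_g,\ x'\in H_{g'},\ g\ne g'.\end{cases}$$
This depends on neither $\xi$ nor $z$. Set
$$Q=(1+\tau)/K,\qquad\chi=K(\eta-Q),\qquad S_\sigma=\mathbb I\{\chi\ge0\},\qquad\mathcal S_0=\{S_\sigma:\sigma\in\{\pm1\}^V\}.$$
Note that $\lambda^*=(1+\tau)(K-1)/(K-1-\tau)\in[1,2]$.

Call a pair *matched* if it consists of $(g,i',s)$ and $(j(g),i,v,b,s)$. For such a pair,
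$$\chi=\tau\big(2^{(i-i')/I}(1+\gamma b\sigma_v)-1\big).$$
There are three kinds of pairs.

1. Matched pairs with $i=i'$, which we call *critical*, have $\chi=\tau\gamma b\sigma_v$.
2. For other matched pairs, $\chi$ has the sign of $i-i'$ and $|\chi|\ge\tau|i-i'|/(4I)$. This follows from $|2^y-1|\ge|y|/2$ on $[-1,1]$ and $2\gamma\le1/(4I)$.
3. For unmatched pairs, $|\chi|\ge\tau/2$, with a sign independent of $\sigma$. Indeed, $K\eta\ge1+2\tau$ for $(e_s,e_s)$, for $((g,i,s),e_s)$, and for two points of $H_g$ when their signs agree or $G\ge2$. Every other unmatched pair has $K\eta\le1+\tau/2$.

Thus the functions $S_\sigma$ differ only on critical pairs, where $S_\sigma=\mathbb I\{b=\sigma_v\}$.

**Step 3: the level.** Changing $\sigma$ permutes the shared points, and changing $\xi$ permutes the labels. So $R^-(S_\sigma)$ under $P_{\sigma,\xi}$ is a continuous function of $z$ that does not depend on $(\sigma,\xi)$.

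At $z=0$ it is at most $4\omega<\alpha$, because $S_\sigma(o,o)=0$. At $z=1-2\omega\ge15/16$, the pairs $(e_s,e_s)$ contribute at least $z^2(1-2^{-8})/2>1/4$. Some intermediate $z$ therefore gives (1) with $S^*=S_\sigma$.

**Step 4: the noise condition.** Fix $x$. For each value of $i-i'$, the points matched with $x$ have $\mu$-mass at most $\omega/(TI)\le1/(TI)$. Hence $\mu\{|\chi(x,\cdot)|\le d\}$ vanishes for $d<\tau\gamma$. For $\tau\gamma\le d<\tau/2$, it is at most
$$\frac{1+8Id/\tau}{TI}\le h^a+\frac{8d}\tau\le24\Big(\frac d\tau\Big)^a.$$
The final bound is trivial for $d\ge\tau/2$. Moreover,
$$\Delta\ge\frac{|\eta-Q|}{\eta+Q}\ge\frac{|\chi|}{|\chi|+3},$$
so $\Delta\le t\le1/4$ implies $|\chi|\le4t$. This proves RNA with $c=96/\tau\le2^{16}$, the case $t>1/4$ being trivial.

For $a<1$, the same count gives
$$\mathbb E|\chi(x,X')|^{-a}\le\Big(\frac2\tau\Big)^a+\frac{(\tau\gamma)^{-a}}{TI}+\frac2I\sum_{k=1}^I\Big(\frac{\tau k}{4I}\Big)^{-a}\le\frac C{1-a},$$
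which is the claim of Remark 3.

**Step 5: information.** Take $h=r_n(a)^{1/(1+a)}$, with $p=\bar p=1/K$. Then
$$h^{2+a}\le\max(V/n,\ KV/n^2),\qquad h^2\le KV/n. \tag{19}$$
The first bound is immediate from (5). If the second failed, we would have $h^a\ge h^2>1/n$, and so $h^{2+a}>KV/n^2$. Then $h^{1+a}$ would exceed both terms of the maximum in (5), which is impossible.

Let $\bar P_\sigma$ be the average of $P_{\sigma,\xi}^{\otimes n}$ over uniform $\xi$, and let $\sigma'$ differ from $\sigma$ only at coordinate $v$. Condition on the groups of the $n$ observations, whose law does not depend on $(\sigma,\xi)$. The subsamples from different groups are then independent.

If group $g$ is observed once, averaging over $\xi_g$ makes $\epsilon$ uniform and $X$ independent of it with law $\nu_g$. Such a group contributes nothing to the divergence.

For the other groups, convexity bounds the divergence by its average with $\xi_g$ revealed. Given $\xi_g$ and the label, the two densities with respect to $\nu_g$ are at least $1/2$. They differ by at most $\gamma$, on a set of mass $\omega/(TV)$. The chi-square bound shows that each observation contributes at most $\gamma^2/(TV)$.

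An observation shares its group with another one with probability at most $\min(1,n/G)$. Using $1/T\le\max(2/K,h^a)$ and (19), we obtain
$$\mathrm{KL}(\bar P_\sigma\|\bar P_{\sigma'})\le n\min\Big(1,\frac{2n}K\Big)\frac{h^2}{256\,V}\max\Big(\frac2K,h^a\Big)\le\frac1{128}.$$
By Pinsker's inequality, the total variation distance is at most $1/16$.

**Step 6: Assouad's argument.** The critical pairs have $\mu^{\otimes2}$-mass $\omega^2/(TI)$, split equally among the coordinates $v$. Let $W_v(\sigma)\in[0,1]$ be the average of $|\tilde S-S_\sigma|$ over the critical pairs with coordinate $v$, and let $W=V^{-1}\sum_vW_v(\sigma)$.

Since $W_v(\sigma)+W_v(\sigma')=1$, Step 5 gives
$$\mathbb E_{\bar P_\sigma}W_v(\sigma)+\mathbb E_{\bar P_{\sigma'}}W_v(\sigma')\ge15/16.$$
Averaging yields a pair $(\sigma,\xi)$ with $\mathbb EW\ge15/32$, and hence $\mathbb P\{W\ge1/4\}\ge7/24>1/4$. On that event,
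$$\mathcal I:=\int|\tilde S-S_\sigma|\,|\chi|\,d\mu^{\otimes2}\ge\frac{\tau\gamma\omega^2}{4TI}\ge3c_1\alpha^2h^{1+a}$$
for a universal $c_1>0$.

By (3), $D+\lambda^*E=\mathcal I/(1-Q)$. Since $\lambda^*\le2$, we get $\max(D,E)\ge\mathcal I/3$.

Finally, $pR^+(S)+qR^-(S)=\int S\,d\mu^{\otimes2}$ is constant on $\mathcal S_0$. If $\tilde S\in\mathcal S_0$, then $qE=pD$. Thus $D+\lambda^*E=D/(1-Q)$, and so $D=\mathcal I$. ∎

### A.6 Proof of Theorem 4

Use the construction of A.5 with $K=2$, $V=1$, $\sigma=\xi=1$ and $h=n^{-1/(2+2a)}$. Then $G=T=1$, $I=\lceil h^{-a}\rceil=o(n)$, and $\mathcal S_0=\{S_+,S_-\}$ with $S^*=S_+$.

Make one change: multiply the $\nu_1$-mass of each shared point by $1+b\zeta$, where
$$\tau\gamma+(1+\tau)\zeta=n^{-1/2}.$$
Since $\zeta\to0$, this defines a distribution for large $n$, and $\eta$ is unchanged. The endpoint bounds in Step 3 still hold, so $z$ can again be chosen to satisfy (1). The mass bound $1/(TI)$ in Step 4 also still holds, and therefore so do both noise conditions.

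**The two errors of $S_-$.** Let $k=(S_+-S_-)\mathbb I\{y=y'\}$. This kernel equals $b\,\mathbb I\{y=y'\}$ on critical pairs and vanishes elsewhere. Its mean is
$$\theta_n=\frac{\omega^2}I\sum_{b=\pm1}\frac{1+b\zeta}2\cdot b\cdot\frac{1+\tau+b\tau\gamma}2=\frac{\omega^2}{2I\sqrt n}.$$
Since $I\le2h^{-a}$,
$$D(S_-)=2\theta_n\ge\frac{\alpha^2}{128}\,n^{-\frac{1+2a}{2+2a}}.$$
By (3), $D(S_-)\ge0$ and $\lambda^*\ge1$,
$$E(S_-)\le\frac{\tau\gamma\omega^2}{I(1-Q)}\le h^{1+a}=n^{-1/2}.$$

**The constraint.** Given the labels, $\widehat R_n^-(S_-)$ is a two-sample $U$-statistic with mean $R^-(S_-)$. Let $n_1,n_2$ be the class counts. By (T1), for $\Phi\ge3/\sqrt n$, the function $S_-$ violates the constraint in (4) with probability at most
$$\mathbb Ee^{-8\min(n_1,n_2)/n}\longrightarrow e^{-4}<0.02.$$

**The objective.** Let $k_1(x,y)=\mathbb E\,k((x,y),(X',Y'))$, so that $|k_1|\le1/I$. A shared point has exactly one critical partner. That partner has mass $\omega/(2I)$, and both of its class posteriors are at least $1/4$. Thus $|k_1|\ge\omega/(8I)$ with probability at least $\omega$, and
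$$\varsigma_n^2:=\operatorname{Var}k_1\ge\frac{\omega^3}{64I^2}-\theta_n^2=(1-o(1))\frac{\omega^3}{64I^2}.$$

Hoeffding's decomposition reads
$$U_n(k)=\theta_n+\frac2n\sum_{i=1}^n\big(k_1(X_i,Y_i)-\theta_n\big)+W_n,$$
where
$$\mathbb EW_n^2\le\binom n2^{-1}\mathbb Ek^2=O\big(1/(In^2)\big)=o(\varsigma_n^2/n).$$
The variables $(k_1-\theta_n)/\varsigma_n$ are bounded uniformly in $n$. By Lindeberg's theorem, $\sqrt n\,(U_n(k)-\theta_n)/(2\varsigma_n)$ converges in law to a standard normal. Also,
$$\limsup_n\frac{\sqrt n\,\theta_n}{2\varsigma_n}\le2\sqrt\omega<0.354.$$
Therefore $\liminf_n\mathbb P\{U_n(k)<0\}\ge0.36$.

The event $U_n(k)<0$ says that $\widehat R_n^+(S_-)>\widehat R_n^+(S_+)$. Since $0.36-0.02>1/3$, for large $n$ the function $S_-$ is the unique solution of (4) with probability at least $1/3$. ∎
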